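# Concept Interpolation in $\mathcal{EL}$ is ExpTime-Complete under the Geometric Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept interpolation fills gaps in an ontology by transferring the natural properties shared by two concepts to the concepts that lie between them. Ibáñez-García, Gutiérrez-Basulto and Schockaert formalized it in the description logic $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$, whose natural concepts denote convex regions in a Euclidean space of arbitrary finite dimension. They proved that subsumption in this logic is PSpace-hard and conjectured a matching upper bound. We show that the problem is ExpTime-complete, so the conjecture fails unless PSpace = ExpTime. The lower bound holds without existential restrictions, and the upper bound comes from a sound and complete calculus. We also locate the source of the difficulty. If each pair of concept names carries at most $k$ non-interference assertions, subsumption can be decided in time $2^{O(k)}$ times a polynomial, and this dependence on $k$ is optimal up to the constant in the exponent. In particular, reasoning is tractable for every fixed $k$.

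## 1 Introduction

Ontologies rarely describe every concept of their domain in the same detail. What is missing about one concept can often be guessed from its neighbours. If a bistro is something between a café and a restaurant, we expect it to have the natural properties that cafés and restaurants share. This pattern is called *interpolation* (Schockaert and Prade 2013). The theory of conceptual spaces explains it by taking natural properties to be convex regions (Gärdenfors 2000).

Ibáñez-García, Gutiérrez-Basulto and Schockaert (2020) incorporated interpolation into the description logic $\mathcal{EL}$. They added natural concept names and a constructor $\bowtie$, which under their geometric semantics denotes the convex hull of two regions. Consider the following TBox, in which all names are natural:

$$
\begin{aligned}
\mathit{Bistro}&\sqsubseteq \mathit{Cafe}\bowtie\mathit{Restaurant}\\
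\mathit{Urban}\sqcap\mathit{Cafe}&\sqsubseteq\mathit{Busy}\\
\mathit{Urban}\sqcap\mathit{Restaurant}&\sqsubseteq\mathit{Busy}.
\end{aligned}
$$

It does not follow that urban bistros are busy, since an urban bistro might lie between a rural café and a rural restaurant. The logic $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ therefore also has *non-interference assertions*. These can state that being urban is unrelated to the difference between cafés and restaurants.

The same authors proved that concept subsumption in $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ is PSpace-hard and conjectured membership in PSpace. To our knowledge, even decidability has remained open. The obstacle is that models must have finite dimension. A point in $A\bowtie B$ needs witnesses in $A$ and $B$, and these may need witnesses of their own. Giving each pair of witnesses a new dimension can lead to an infinite-dimensional space, while reusing dimensions can create unwanted intersections.

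In this paper we determine the complexity of the problem, with models ranging over all finite dimensions as in the original definition.

- Subsumption in $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ is **ExpTime-complete**, and hardness needs no existential restrictions (Theorem 3).
- With at most $k$ non-interference assertions per pair of concept names, inputs of size $n$ can be decided in time $2^{O(k)}n^{O(1)}$. For each fixed $k$ the problem is **PTime-complete** (Theorem 2). This provides a tractable fragment, which Ibáñez-García et al. also asked for.
- For some $\varepsilon>0$, no algorithm runs in time $2^{\varepsilon k}n^{O(1)}$. This requires no complexity-theoretic assumption (Theorem 4).

We first replace non-interference assertions by concept inclusions (Section 3). We then give a calculus that is complete for finite-dimensional models (Section 4), and derive the complexity bounds (Section 5). Proofs not given in the main text are in the appendix.

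## 2 Background

We recall $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ from (Ibáñez-García et al. 2020).

**Syntax.** Some concept names are designated as *natural*. Let $A$ range over concept names, $A'$ over natural concept names and $r$ over role names. *Concepts* $C,D$ and *natural concepts* $N,N'$ are given by

$$
C,D:=\top\mid A\mid C\sqcap D\mid\exists r.C\mid N,
\qquad
N,N':=A'\mid N\sqcap N'\mid N\bowtie N'.
$$

A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and *non-interference assertions* $N\lessdot(A,B)$, where $A,B$ are natural concept names.

**Semantics.** An *interpretation* $\mathcal I$ has a finite dimension $m$. It assigns a set $A^{\mathcal I}\subseteq\mathbb R^m$ to each concept name and a relation $r^{\mathcal I}\subseteq\mathbb R^m\times\mathbb R^m$ to each role name of the signature under consideration. Natural names must receive convex sets. We put $\top^{\mathcal I}=\mathbb R^m$, interpret $\sqcap$ and $\exists$ as usual, and put

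$$
(N\bowtie N')^{\mathcal I}=\mathsf{conv}(N^{\mathcal I}\cup N'^{\mathcal I}).
$$

For all natural names $A,B$, the interpretation also has a map

$$
\kappa_{(A,B)}:(A\bowtie B)^{\mathcal I}\to A^{\mathcal I}\times B^{\mathcal I}.
$$

Whenever $\kappa_{(A,B)}(x)=(y,z)$, the point $x$ must lie on the closed segment from $y$ to $z$, and $\kappa_{(B,A)}(x)=(z,y)$.

The CI $C\sqsubseteq D$ holds if $C^{\mathcal I}\subseteq D^{\mathcal I}$. The assertion $N\lessdot(A,B)$ holds if $x\in N^{\mathcal I}$ and $\kappa_{(A,B)}(x)=(y,z)$ imply $y\in N^{\mathcal I}$. A *model* of $\mathcal T$ satisfies all its members. *Concept subsumption* is the problem of deciding whether $\mathcal T\models C\sqsubseteq D$, that is, whether $C\sqsubseteq D$ holds in all models of $\mathcal T$.

Note that $\kappa_{(A,A)}(x)$ must be $(x,x)$, so assertions $N\lessdot(A,A)$ always hold.

**Cones.** By a *cone* we mean the set of non-negative linear combinations of finitely many vectors in a finite-dimensional real vector space. By the Minkowski–Weyl theorem, cones are exactly the solution sets of finite systems of homogeneous weak linear inequalities (Schrijver 1986). They are closed under intersections, sums, products and linear images. For cones $G,G'$ we have $\mathsf{conv}(G\cup G')=G+G'$.

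## 3 Eliminating Non-Interference Assertions

All assertions about a pair $A,B$ refer to the same choice of witnesses. We can express their joint effect by CIs if we consider each subset of them.

Let $\mathsf{ni}(A,B)=\{N\mid N\lessdot(A,B)\in\mathcal T\}$. For a finite set $\mathcal S$ of concepts, let $C[\mathcal S]$ be the conjunction of $C$ with all members of $\mathcal S$.

**Definition 1.** The *width* of $\mathcal T$ is the maximum of $|\mathsf{ni}(A,B)|+|\mathsf{ni}(B,A)|$ over distinct natural names $A,B$. The *expansion* $\mathcal T^\circ$ consists of the CIs of $\mathcal T$ and all CIs

$$
(A\bowtie B)[\mathcal S\cup\mathcal S']\ \sqsubseteq\ A[\mathcal S]\bowtie B[\mathcal S'],\tag{1}
$$

where $A\neq B$, $\mathsf{ni}(A,B)\cup\mathsf{ni}(B,A)\neq\emptyset$, $\mathcal S\subseteq\mathsf{ni}(A,B)$ and $\mathcal S'\subseteq\mathsf{ni}(B,A)$.

If $\mathcal T$ has size $n$ and width $k$, then $\mathcal T^\circ$ has size $O(2^kn)$.

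**Example 1.** Add $\mathit{Urban}\lessdot(\mathit{Cafe},\mathit{Restaurant})$ and $\mathit{Urban}\lessdot(\mathit{Restaurant},\mathit{Cafe})$ to the TBox of the introduction. The result has width 2, and its expansion contains

$$
(\mathit{Cafe}\bowtie\mathit{Restaurant})\sqcap\mathit{Urban}\sqsubseteq
(\mathit{Cafe}\sqcap\mathit{Urban})\bowtie(\mathit{Restaurant}\sqcap\mathit{Urban}).
$$

Since $\mathit{Busy}$ is natural, $\mathit{Urban}\sqcap\mathit{Bistro}\sqsubseteq\mathit{Busy}$ now follows.

**Lemma 1.** *Let $\mathcal T$ be a TBox.*

1. *Every model of $\mathcal T$ satisfies $\mathcal T^\circ$.*
2. *Suppose the concept and role names are interpreted over $\mathbb R^m$ so that natural names denote cones and all CIs of $\mathcal T^\circ$ hold. Then the maps $\kappa$ can be chosen so as to obtain a model of $\mathcal T$.*

## 4 A Calculus for the Geometric Semantics

### 4.1 Inference Rules

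Fix a TBox $\mathcal T$ and a query $C_0\sqsubseteq D_0$. Let $\Gamma$ consist of $\top$ and all subconcepts of $\mathcal T^\circ$, $C_0$ and $D_0$.

**Definition 2.** The relation $\preceq$ is the least reflexive and transitive relation on $\Gamma$ that is closed under the following rules. A rule applies only if all concepts it mentions belong to $\Gamma$.

- **(R1)** $C\preceq\top$, and $C\preceq D$ for each $C\sqsubseteq D$ in $\mathcal T^\circ$.
- **(R2)** $C\sqcap D\preceq C$ and $C\sqcap D\preceq D$. If $E\preceq C$ and $E\preceq D$, then $E\preceq C\sqcap D$.
- **(R3)** If $C\preceq D$, then $\exists r.C\preceq\exists r.D$.
- **(R4)** $N\preceq N\bowtie N'$ and $N'\preceq N\bowtie N'$. If $M$ is natural, $N\preceq M$ and $N'\preceq M$, then $N\bowtie N'\preceq M$.

Rules (R1)–(R3) are familiar from $\mathcal{EL}$, and (R4) says that $\bowtie$ is a least upper bound among natural concepts. We have to show that finite-dimensional geometry validates nothing more.

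### 4.2 Lattices of Cones

The relation $\preceq$ gives rise to a finite lattice. The following auxiliary result lets us turn such a lattice into a model. We write $0$ and $1$ for the bottom and top of a lattice.

**Lemma 2.** *For every finite lattice $L$ there are $m\geq1$ and cones $G_a\subseteq\mathbb R^m$, for $a\in L$, such that:*

1. *$G_{a\wedge b}=G_a\cap G_b$ and $G_{a\vee b}=G_a+G_b$ for all $a,b\in L$;*
2. *$G_1=\mathbb R^m$;*
3. *for each $u\in L$, infinitely many points $x$ satisfy $\{a\mid x\in G_a\}=\{a\mid u\leq a\}$.*

Condition 2 is needed for CIs such as $\top\sqsubseteq A\bowtie B$. Condition 3 leaves room to interpret the concepts that are not natural.

### 4.3 Soundness and Completeness

**Theorem 1.** *The following are equivalent:*

1. *$C_0\preceq D_0$;*
2. *$\mathcal T\models C_0\sqsubseteq D_0$;*
3. *$C_0\sqsubseteq D_0$ holds in all models of $\mathcal T$ in which natural names denote cones.*

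The models used in the proof can have very large dimension. This does not affect the cost of reasoning, as the algorithm only computes $\preceq$.

## 5 Complexity of Concept Subsumption

### 5.1 Upper Bound

**Theorem 2.** *Concept subsumption in $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ can be decided in time $2^{O(k)}n^{O(1)}$, where $n$ is the size of the input and $k$ is the width of the TBox. For each fixed $k\geq0$, its restriction to TBoxes of width at most $k$ is PTime-complete.*

*Proof.* We have $|\Gamma|=O(2^kn)$. The rules, including transitivity, have $O(|\Gamma|^3)$ instances, and at most $|\Gamma|^2$ pairs can be derived. So $\preceq$ can be computed within the stated time, and Theorem 1 applies. PTime-hardness already holds for width 0, because definite Horn clauses can be written as CIs over non-natural concept names. ∎

### 5.2 Lower Bound

We reduce from acceptance by space-bounded alternating Turing machines. Alternating polynomial space equals ExpTime, and alternating linear space equals $\mathrm{DTime}(2^{O(n)})$ (Chandra, Kozen and Stockmeyer 1981).

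We use machines with three kinds of states.

- An *accepting* state has no successors.
- A *universal* state $q$ has two distinct successor states $q^1,q^2$. A universal step changes neither the tape nor the head position.
- An *existential* state $q$ has transitions $(q,s,q',s',d)$, possibly none. Such a transition reads $s$, writes $s'$, enters $q'$ and moves the head by $d\in\{-1,1\}$.

Any machine can be put in this form with constant extra space. To simulate a universal step, record the scanned symbol in the state, branch on states alone, and then execute the selected transition.

Fix a machine with tape alphabet $\Delta$, and an input on which it uses at most $\ell$ cells. A configuration is a triple $c=(q,i,w)$ with $1\le i\le\ell$ and $w\in\Delta^\ell$. Let $c_0$ be the initial configuration. The *accepting configurations* form the least set that contains:

- all configurations with an accepting state;
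- all existential configurations with a successor in the set;
- all universal configurations with both successors in the set.

A *move* $\mu$ consists of a transition $(q,s,q',s',d)$ and a position $i$ such that $i$ and $i+d$ lie in $\{1,\dots,\ell\}$. We use natural names $H_{q,i}$ for the state and head position, $S_{j,t}$ for "cell $j$ contains $t$", and further natural names $W_\mu$, $X_\mu$, $\mathit{Init}$ and $Z$. A configuration is described by

$$
K(q,i,w)=H_{q,i}\sqcap S_{1,w_1}\sqcap\dots\sqcap S_{\ell,w_\ell}.
$$

The aim is that $K(c)\sqsubseteq Z$ is entailed exactly when $c$ is accepting. The TBox $\mathcal T$ contains

$$
\mathit{Init}\sqsubseteq K(c_0),\qquad H_{q,i}\sqsubseteq Z\quad\text{for all accepting }q\text{ and all }i.\tag{2}
$$

For each universal state $q$ and each position $i$, it contains

$$
H_{q,i}\sqsubseteq H_{q^1,i}\bowtie H_{q^2,i},\tag{3}
$$

$$
S_{j,t}\lessdot(H_{q^1,i},H_{q^2,i}),\qquad S_{j,t}\lessdot(H_{q^2,i},H_{q^1,i})\quad\text{for all }j,t.\tag{4}
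$$

For each move $\mu$, with transition $(q,s,q',s',d)$ and position $i$, it contains

$$
H_{q,i}\sqcap S_{i,s}\sqsubseteq W_\mu\bowtie X_\mu,\qquad
W_\mu\sqsubseteq H_{q',i+d}\sqcap S_{i,s'},\qquad
X_\mu\sqsubseteq Z,\tag{5}
$$

$$
S_{j,t}\lessdot(W_\mu,X_\mu)\quad\text{for all }j\neq i\text{ and all }t.\tag{6}
$$

Axioms (5) and (6) adapt the encoding of improving flips in the PSpace-hardness proof of Ibáñez-García et al. (2020). The additional power comes from (3) and (4), which pass the whole tape to both ends of a segment.

**Lemma 3.** *$\mathcal T\models\mathit{Init}\sqsubseteq Z$ if and only if $c_0$ is accepting.*

For a fixed machine, $\mathcal T$ can be computed in time polynomial in $\ell$. Together with Theorem 2, this gives our main result.

**Theorem 3.** *Concept subsumption relative to $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$-TBoxes is ExpTime-complete. Hardness holds even if there are no existential restrictions, all concept names are natural, and the query and the non-interference assertions contain only concept names.*

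The same reduction shows that the dependence on the width in Theorem 2 is of the right order.

**Theorem 4.** *There is an $\varepsilon>0$ such that no deterministic algorithm decides concept subsumption in $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ in time $2^{\varepsilon k}n^{O(1)}$, where $n$ and $k$ are as in Theorem 2.*

*Proof.* By the time hierarchy theorem (Hartmanis and Stearns 1965), some language can be decided in time $2^{O(|x|)}$, but not in time $O(2^{|x|})$. It is accepted by an alternating machine in linear space. The TBox above has width at most $2\ell|\Delta|$. Thus a non-empty input $x$ yields an instance of polynomial size and of width at most $c|x|$, for some constant $c$. An algorithm as in the statement with $\varepsilon=1/(2c)$ would decide the language in time $2^{|x|/2}|x|^{O(1)}$, a contradiction. ∎

## 6 Related Work

The logic and the previous lower bound are due to Ibáñez-García et al. (2020), whose reduction builds on (Schockaert and Prade 2013). The CIs (1) generalize their soundness results for non-interference. They also introduced a feature-enriched semantics, for which they established coNP-completeness and which we do not consider here. In later work, they extended the feature-enriched semantics to analogies and studied interpolation over abstract ternary betweenness relations (Schockaert, Ibáñez-García and Gutiérrez-Basulto 2021a; 2021b).

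Betweenness of convex regions has also been studied in qualitative spatial reasoning. Schockaert and Li (2013) gave a polynomial-time procedure for atomic RCC5 networks with betweenness. For RCC8 with betweenness, they proved PSpace-hardness and identified an NP-complete fragment (Schockaert and Li 2018). Cones were used to interpret description logic concepts by Özçep, Leemhuis and Wolter (2020), whose aim was to model negation.

Our calculus combines known rules for $\mathcal{EL}$ (Hofmann 2005) with the rules that solve the uniform word problem for lattices in polynomial time (Cosmadakis 1988), which go back to Skolem. Wehrung and Semenova (2004) proved that every lattice embeds into the lattice of convex subsets of some vector space. Their space is infinite-dimensional in general, and finite-dimensional for finite lower bounded lattices. We need arbitrary finite lattices, with the top element mapped onto the whole space, and therefore include a proof of Lemma 2. Its induction, which imposes one implication at a time, follows Pudlák and Tůma (1980). Its treatment of quotients, in which equivalent vectors are reduced to a common one, resembles the rewriting argument of Wehrung and Semenova.

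## 7 Conclusions and Future Work

Subsumption in $\mathcal{EL}^{\bowtie}_{\mathit{reg}}$ is ExpTime-complete. Natural concepts and the in-between constructor alone preserve the tractability of $\mathcal{EL}$ under the geometric semantics. The exponential cost arises only when many non-interference assertions concern the same pair of concept names.

Two variants are not covered by our results. The first is entailment over a space of fixed dimension, where facts such as Carathéodory's theorem yield additional inferences. The second is the extension with $\bot$. All cones share the origin, so disjointness of natural concepts would call for a different model construction.

## Appendix

### Proof of Lemma 1

For Part 1, let $x$ belong to the left-hand side of (1), and let $\kappa_{(A,B)}(x)=(y,z)$. The assertions for $(A,B)$ give $y\in A[\mathcal S]^{\mathcal I}$, and those for $(B,A)$ give $z\in B[\mathcal S']^{\mathcal I}$. Since $x$ lies between $y$ and $z$, it belongs to the right-hand side.

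For Part 2, note that all natural concepts denote cones. Put $\kappa_{(A,A)}(x)=(x,x)$. For each unordered pair of distinct natural names, fix an order $A,B$. Given $x\in(A\bowtie B)^{\mathcal I}$, let

$$
\mathcal S=\{N\in\mathsf{ni}(A,B)\mid x\in N^{\mathcal I}\},\qquad
\mathcal S'=\{N\in\mathsf{ni}(B,A)\mid x\in N^{\mathcal I}\}.
$$

The CI (1) holds, either because it belongs to $\mathcal T^\circ$ or because it is trivial. Hence $x=y+z$ for some $y\in A[\mathcal S]^{\mathcal I}$ and $z\in B[\mathcal S']^{\mathcal I}$. Put $\kappa_{(A,B)}(x)=(2y,2z)$ and $\kappa_{(B,A)}(x)=(2z,2y)$. The points $2y$ and $2z$ lie in the same cones as $y$ and $z$, and their midpoint is $x$. So the maps are admissible and all non-interference assertions hold. ∎

**Remark.** The existence of $\kappa_{(A,B)}$ rules out that exactly one of $A^{\mathcal I}$ and $B^{\mathcal I}$ is empty. One might prefer to allow this, and to regard the assertions about such a pair as true. Our results are unaffected: (1) holds trivially for such a pair, and natural names are non-empty in all models that we construct.

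### Proof of Lemma 2

A *representation* of a finite lattice $L$ is a family $(G_a)_{a\in L}$ of cones in a finite-dimensional space that satisfies Condition 1 of Lemma 2. It need not be injective. A linear functional is *positive* if it is non-negative on $G_1$.

A point $p\in G_u$ is a *marker* for $u$ if it has the following two properties.

- **(M1)** For each $b\not\geq u$, some positive functional $f$ vanishes on $G_b$ and has $f(p)>0$.
- **(M2)** If $a\geq u$, $g\in G_1$, $\lambda\geq0$ and $g+\lambda p\in G_a$, then $g\in G_a$.

We call $L$ *marked* if each $u\in L$ has a marker in some representation.

If $G$ and $G'$ are representations of $L$, then so is $(G_a\times G'_a)_{a\in L}$. A marker $p$ for $u$ in $G$ gives the marker $(p,0)$ for $u$ in the product.

We first show that imposing an implication on a marked lattice gives a marked lattice.

**Lemma 4.** *Let $L$ be marked and let $u\leq v$ in $L$. Then the lattice*

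$$
L'=\{a\in L\mid a\not\geq u\text{ or }a\geq v\}
$$

*is marked.*

*Proof.* The set $L'$ contains $1$ and is closed under meets, so it is a lattice. We keep $\vee$ for the join of $L$. The join of $a$ and $b$ in $L'$ is $a\vee b$ if $a\vee b\not\geq u$, and $a\vee b\vee v$ otherwise.

Fix $t\in L'$. We construct a representation of $L'$ with a marker for $t$.

*Preparation.* Take representations $G'$ and $G''$ of $L$ with markers $p'$ for $u$ and $q''$ for $t$, respectively. Let $G$ be their product, in a space $V$. It has the markers $p=(p',0)$ for $u$ and $q=(0,q'')$ for $t$.

Describe $G'_1$ by finitely many inequalities $f\geq0$, and select those functionals with $f(p')>0$. The others vanish at $p'$. For each $b\not\geq u$, also select a functional given by (M1) for $p'$. Let $F$ be the set of selected functionals, composed with the projection of $V$ onto its first factor. Then:

- **(F1)** Each $f\in F$ is positive, $f(p)>0$ and $f(q)=0$.
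- **(F2)** For each $b\not\geq u$, some $f\in F$ vanishes on $G_b$.
- **(F3)** If $a\geq u$, $g\in G_a$, $\lambda\geq0$ and $f(g-\lambda p)\geq0$ for all $f\in F$, then $g-\lambda p\in G_a$.

To see (F3), note that the first component of $g-\lambda p$ satisfies all inequalities describing $G'_1$, and its second component is that of $g$. Hence $g-\lambda p\in G_1$, and (M2) applies.

Choose generators $g_1,\dots,g_n$ of $G_v$, scaled so that $f(g_i)<f(p)$ for all $f\in F$ and all $i$. Put $d_i=p-g_i$, so that $f(d_i)>0$ for all $f\in F$.

*Construction.* Let $E$ be the vector space of pairs $(g,\varphi)$, where $g\in V$ and $\varphi$ is a real matrix indexed by $F\times\{1,\dots,n\}$ such that

$$
\sum_i\varphi(f,i)=f(g)\qquad\text{for all }f\in F.
$$

For $a\in L$, let

$$
R_a=\{(g,\varphi)\in E\mid g\in G_a\text{ and }\varphi\geq0\text{ entrywise}\}.
$$

This is a representation of $L$. Indeed, meets are clearly preserved, and $R_a+R_b\subseteq R_{a\vee b}$. Given $(g,\varphi)\in R_{a\vee b}$, write $g=x+y$ with $x\in G_a$ and $y\in G_b$. Each row $f$ of $\varphi$ is non-negative with sum $f(x)+f(y)$, so it splits into two non-negative rows with sums $f(x)$ and $f(y)$. Thus $(g,\varphi)\in R_a+R_b$.

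Let $w_i=(d_i,\varphi_i)\in E$, where $\varphi_i(f,i)=f(d_i)$ and all other columns of $\varphi_i$ are zero. Let $\pi$ be the quotient map of $E$ by the span of $w_1,\dots,w_n$. Put

$$
P_a=\pi(R_a)\quad(a\in L'),\qquad \hat q=(q,0).
$$

By (F1), $\hat q\in R_t$. We show that $P$ is a representation of $L'$ in which $\pi(\hat q)$ is a marker for $t$.

**Claim 1.** *Let $a\in L'$, $z\in R_a$ and $\beta_1,\dots,\beta_n\geq0$. If the matrix of $z-\sum_i\beta_iw_i$ is non-negative, then this vector belongs to $R_a$.*

Suppose first that $a\not\geq u$, and take $f\in F$ vanishing on $G_a$. Row $f$ of $z$ is non-negative with sum zero, so it is zero. Row $f$ of the new vector therefore has the entries $-\beta_if(d_i)$. These are non-negative only if all $\beta_i$ are zero, and then there is nothing to prove.

Otherwise $a\geq v$. If $z=(g,\varphi)$, the first component of the new vector is

$$
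\Big(g+\sum_i\beta_ig_i\Big)-\Big(\sum_i\beta_i\Big)p.
$$

The first bracket lies in $G_a$, since $G_v\subseteq G_a$. The value of each $f\in F$ on the whole expression is a row sum of the new matrix, and hence non-negative. By (F3), the expression lies in $G_a$. This proves the claim.

**Claim 2.** *Let $a,b\in L'$, $z\in R_a$, $z'\in R_b$ and $\lambda\geq0$, with $\pi(z')=\pi(z+\lambda\hat q)$. Then some $z_0\in R_a$ satisfies $\pi(z_0)=\pi(z)$ and $z_0+\lambda\hat q\in R_b$.*

Write $z'-z-\lambda\hat q=\sum_i(\alpha_i-\beta_i)w_i$, with $\alpha_i,\beta_i\geq0$ and $\alpha_i\beta_i=0$. Put

$$
z_0=z-\sum_i\beta_iw_i,\qquad\text{so that}\qquad z_0+\lambda\hat q=z'-\sum_i\alpha_iw_i.
$$

These two vectors have the same matrix. Its column $i$ equals that of $z$ if $\beta_i=0$, and that of $z'$ if $\alpha_i=0$. The matrix is therefore non-negative, and two applications of Claim 1 prove the claim.

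*Meets.* Claim 2 with $\lambda=0$ gives $P_a\cap P_b\subseteq\pi(R_a\cap R_b)=P_{a\wedge b}$. The reverse inclusion is clear.

*Joins.* Let $z=(g,\varphi)\in R_v$, and write $g=\sum_i\alpha_ig_i$ with $\alpha_i\geq0$. The vector $z+\sum_i\alpha_iw_i$ has first component $(\sum_i\alpha_i)p$ and a non-negative matrix, so it lies in $R_u$. Hence $\pi(R_v)\subseteq\pi(R_u)$.

For $a,b\in L'$ we have $P_a+P_b=\pi(R_{a\vee b})$. If $a\vee b\geq u$, this cone contains $\pi(R_v)$, and so equals $\pi(R_{a\vee b\vee v})$. In both cases, $P_a+P_b$ is the cone assigned to the join of $a$ and $b$ in $L'$.

*Property (M2).* Let $a\geq t$ in $L'$, $z\in R_1$ and $\lambda\geq0$, with $\pi(z+\lambda\hat q)\in P_a$. Claim 2 gives $z_0=(g,\varphi)\in R_1$ with $\pi(z_0)=\pi(z)$ and $g+\lambda q\in G_a$. Since $q$ is a marker for $t$, we get $g\in G_a$. Thus $z_0\in R_a$ and $\pi(z)\in P_a$.

*Property (M1).* Let $b\not\geq t$ in $L'$. From the second factor of $G$ we obtain a positive functional $h$ on $V$ that vanishes on $G_b$, with $h(q)>0$ and $h(p)=0$. In particular, $h(d_i)=-h(g_i)\leq 0$.

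If $b\geq v$, then $h(g_i)=0$ for all $i$, and we put $\hat h(g,\varphi)=h(g)$. Otherwise $b\not\geq u$. We then take $f\in F$ vanishing on $G_b$, and put

$$
\hat h(g,\varphi)=h(g)+\sum_i\frac{h(g_i)}{f(d_i)}\,\varphi(f,i).
$$

In both cases, $\hat h$ is non-negative on $R_1$ and $\hat h(\hat q)>0$. It vanishes on $R_b$, where in the second case we use that row $f$ is zero throughout $R_b$. Finally, $\hat h(w_i)=0$ for all $i$. So $\hat h$ induces the required functional on the quotient. ∎

**Lemma 5.** *Every finite lattice is marked.*

*Proof.* The lattice of all subsets of a finite set $Y$ is marked. Let $G_a$ consist of the non-negative vectors in $\mathbb R^Y$ with support in $a$. The characteristic vector of $u$ is then a marker for $u$.

Every finite lattice is isomorphic to its family of principal ideals. We may thus assume that it is a family $\mathcal C$ of subsets of a finite set $Y$ that contains $Y$ and is closed under intersection. For $U\subseteq Y$, let $\overline U$ be the least member of $\mathcal C$ containing $U$.

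Start with the family of all subsets of $Y$. For each $U\subseteq Y$ in turn, delete the sets that contain $U$ but not $\overline U$. Each step is an instance of Lemma 4, where $u$ and $v$ are the least members of the current family containing $U$ and $\overline U$, respectively. The family remaining at the end is $\mathcal C$. ∎

We can now prove Lemma 2. If $L$ has one element, take $G_1=\mathbb R$. Otherwise, Lemma 5 and closure under products give a single representation $G$ with a marker $p_u$ for every $u\in L$. It remains to make the top cone fill the space.

Consider the representation $K_a=G_a\times G_a$, inside the linear span of $K_1$. Let $e_0$ be the sum of a finite set of generators of $G_1$. Then $e=(e_0,e_0)$ is the sum of a finite set of generators of $K_1$. Let $\pi$ be the quotient map by the line $\mathbb Re$. Modulo $e$, the negative of each of these generators is the sum of the others. Hence $\pi(K_1)$ is the whole quotient space.

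Define

$$
B=\{x\in K_1\mid f(x)=0<f(e)\text{ for some functional }f\text{ that is non-negative on }K_1\}.
$$

The map $\pi$ is injective on $B$. Indeed, let $x,y\in B$ with $y-x=\lambda e$. The functional for $x$ gives $\lambda\geq0$, and the functional for $y$ gives $\lambda\leq0$.

Let $b\neq1$. By (M1) for $p_1$, some positive functional vanishes on $G_b$ but not on all of $G_1$. Its value at $e_0$ is therefore strictly positive. Applying it to the second component shows that $G_1\times G_b\subseteq B$. Thus $B$ contains $K_b$ for every $b\neq1$, as well as all points $(p_u,0)$.

The cones $\pi(K_a)$ preserve joins by linearity. They preserve meets of elements other than $1$ by injectivity on $B$, and meets with $1$ trivially. Moreover,

$$
\pi(p_u,0)\in\pi(K_b)\quad\text{iff}\quad p_u\in G_b\quad\text{iff}\quad u\leq b.
$$

This is trivial for $b=1$, and otherwise follows from injectivity on $B$ and (M1). The cones $\pi(K_a)\times\mathbb R$ therefore satisfy all three conditions. ∎

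### Proof of Theorem 1

By Lemma 1, (R1) is sound in every model of $\mathcal T$. Rules (R2) and (R3) are clearly sound, and (R4) is sound because natural concepts denote convex sets. So Statement 1 implies Statement 2, which trivially implies Statement 3. For the remaining implication we build a canonical model.

*Types.* A *type* is a set $\tau\subseteq\Gamma$ that contains $\top$, is upward closed under $\preceq$, and contains $C\sqcap D$ whenever $C,D\in\tau$ and $C\sqcap D\in\Gamma$. The set $\Gamma$ is a type, and types are closed under intersection. By (R1) and (R2), the set ${\uparrow}C=\{D\in\Gamma\mid C\preceq D\}$ is a type for every $C\in\Gamma$.

Let $\Gamma_{\mathrm{nat}}$ be the set of natural concepts in $\Gamma$, and let

$$
L=\{\tau\cap\Gamma_{\mathrm{nat}}\mid\tau\text{ is a type}\},
$$

ordered by reverse inclusion. This is a finite lattice whose join is intersection.

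For $N\in\Gamma_{\mathrm{nat}}$, put $h(N)={\uparrow}N\cap\Gamma_{\mathrm{nat}}$. For every $a\in L$, we have $a\leq h(N)$ iff $N\in a$. For concepts in $\Gamma_{\mathrm{nat}}$, it follows that

$$
h(N\sqcap N')=h(N)\wedge h(N'),\qquad h(N\bowtie N')=h(N)\vee h(N').\tag{7}
$$

The first equation holds because both sides have the same lower bounds. The second follows from (R4) and transitivity.

*The model.* Take cones $G_a\subseteq\mathbb R^m$ for $L$ as in Lemma 2. By Conditions 1 and 2, for each point $x$ there is a least $a\in L$ with $x\in G_a$. We call it the *label* of $x$. By Condition 3, each element of $L$ is the label of infinitely many points. We can therefore assign a type $\mathsf{tp}(x)$ to each point so that $\mathsf{tp}(x)\cap\Gamma_{\mathrm{nat}}$ is the label of $x$ and every type is used. Then

$$
\{x\mid N\in\mathsf{tp}(x)\}=G_{h(N)}\qquad\text{for all }N\in\Gamma_{\mathrm{nat}}.\tag{8}
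$$

For the names occurring in $\Gamma$, define

$$
\begin{aligned}
A^{\mathcal I}&=\{x\mid A\in\mathsf{tp}(x)\},\\
r^{\mathcal I}&=\{(x,y)\mid \text{for all }\exists r.D\in\Gamma,\ D\in\mathsf{tp}(y)\text{ implies }\exists r.D\in\mathsf{tp}(x)\}.
\end{aligned}
$$

By (8), natural names denote cones. We show by induction on $C\in\Gamma$ that

$$
C^{\mathcal I}=\{x\mid C\in\mathsf{tp}(x)\}.\tag{9}
$$

The cases of $\top$, names and conjunctions are immediate. For in-between concepts, the induction hypothesis, (7) and (8) give

$$
(N\bowtie N')^{\mathcal I}=G_{h(N)}+G_{h(N')}=G_{h(N\bowtie N')}=\{x\mid N\bowtie N'\in\mathsf{tp}(x)\}.
$$

If $x\in(\exists r.C)^{\mathcal I}$, then $\exists r.C\in\mathsf{tp}(x)$ by the induction hypothesis and the definition of $r^{\mathcal I}$. Conversely, let $\exists r.C\in\mathsf{tp}(x)$, and choose $y$ of type ${\uparrow}C$. Then $y\in C^{\mathcal I}$. If $\exists r.D\in\Gamma$ and $D\in\mathsf{tp}(y)$, then $C\preceq D$, so (R3) gives $\exists r.D\in\mathsf{tp}(x)$. Hence $(x,y)\in r^{\mathcal I}$, which completes the induction.

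By (9) and (R1), all CIs of $\mathcal T^\circ$ hold. Lemma 1 now turns $\mathcal I$ into a model of $\mathcal T$. If $C_0\not\preceq D_0$, any point of type ${\uparrow}C_0$ lies in $C_0^{\mathcal I}\setminus D_0^{\mathcal I}$. So Statement 3 implies Statement 1. ∎

### Proof of Lemma 3

**If $c_0$ is accepting.** Let $\mathcal I$ be a model of $\mathcal T$. We show that $K(c)^{\mathcal I}\subseteq Z^{\mathcal I}$ for each accepting configuration $c=(q,i,w)$, by induction on the definition of acceptance. Let $x\in K(c)^{\mathcal I}$.

- If $q$ is accepting, then $x\in Z^{\mathcal I}$ by (2).
- Suppose $q$ is universal and both successors $c^1,c^2$ are accepting. By (3), the pair $(y,z)=\kappa_{(H_{q^1,i},H_{q^2,i})}(x)$ is defined. By (4), $y\in K(c^1)^{\mathcal I}$ and $z\in K(c^2)^{\mathcal I}$.
- Suppose a move $\mu$ leads from $c$ to an accepting configuration $c'$. By (5), the pair $(y,z)=\kappa_{(W_\mu,X_\mu)}(x)$ is defined and $z\in Z^{\mathcal I}$. By (5) and (6), $y\in K(c')^{\mathcal I}$.

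In the last two cases, the induction hypothesis shows that $y$ and $z$ both lie in the convex set $Z^{\mathcal I}$. So does $x$. By (2), we conclude that $\mathcal T\models\mathit{Init}\sqsubseteq Z$.

**If $c_0$ is not accepting.** We first satisfy $\mathcal T^\circ$ in a finite lattice. Let $Y$ consist of all configurations and one token $*_\mu$ for each move $\mu$. Call $J\subseteq Y$ *closed* if it obeys two rules:

- **(U)** If both successors of a universal configuration $c$ are in $J$, then $c\in J$.
- **(E)** If $\mu$ leads from $c$ to $c'$, and $c'$ and $*_\mu$ are in $J$, then $c\in J$.

The closed sets form a finite lattice $L$ under inclusion. Meet is intersection, and join is the closure of the union. Neither rule produces tokens.

Define a valuation $\nu$ of the concept names as follows.

| Name | Value |
|---|---|
| $H_{q,i}$ | the configurations with state $q$ and head position $i$ |
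| $S_{j,t}$ | the configurations with $t$ in cell $j$ |
| $W_\mu$ | $\nu(H_{q',i+d})\cap\nu(S_{i,s'})$, for $\mu$ as in (5) |
| $X_\mu$ | $\{*_\mu\}$ |
| $Z$ | the accepting configurations and all tokens |
| $\mathit{Init}$ | $\{c_0\}$ |

All these sets are closed. Rule (E) does not apply to $\nu(H_{q,i})$ or $\nu(S_{j,t})$, as they contain no tokens. Rule (U) does not apply to the former, because the two successors have distinct states. It preserves the latter, because universal steps keep the tape. The set $\nu(Z)$ is closed by the definition of acceptance. The remaining sets are singletons or intersections of closed sets.

Extend $\nu$ to natural concepts by reading $\sqcap$ as meet and $\bowtie$ as join. We claim that $\nu(C)\subseteq\nu(D)$ for every CI $C\sqsubseteq D$ of $\mathcal T^\circ$. For (2), (3) and (5), this is immediate from the valuation and the two rules. For the CIs (1), there are two kinds of pairs, up to exchanging $A$ and $B$.

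*Case $A=H_{q^1,i}$ and $B=H_{q^2,i}$.* Let $c$ belong to the value of the left-hand side of (1). Since $\nu(A)\cup\nu(B)$ contains no tokens, $c$ has a derivation tree from this set that uses only (U). All configurations in the tree have the same tape as $c$. They therefore belong to $\nu(S)$ for every $S\in\mathcal S\cup\mathcal S'$. Each leaf thus lies in $\nu(A[\mathcal S])\cup\nu(B[\mathcal S'])$, and $c$ belongs to the value of the right-hand side.

*Case $A=W_\mu$ and $B=X_\mu$.* Here $\mathcal S'=\emptyset$. We may assume $\mathcal S\neq\emptyset$, as (1) is otherwise trivial. With $\mu$ as in (5), we have

$$
\nu(W_\mu\bowtie X_\mu)=\nu(W_\mu)\cup\{*_\mu\}\cup\big(\nu(H_{q,i})\cap\nu(S_{i,s})\big).
$$

Indeed, (E) produces the third set, and it can produce nothing else with the token $*_\mu$. Rule (U) does not apply: since $d\neq0$, configurations in this union that have the same head position also have the same state.

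An element of the value of the left-hand side of (1) is therefore a configuration $c$ such that either $c$ or its $\mu$-successor belongs to $\nu(W_\mu)$. The move changes no cell other than $i$, and $\mathcal S$ mentions only cells other than $i$. Hence $c$ or its $\mu$-successor belongs to $\nu(W_\mu[\mathcal S])$. In either case $c\in\nu(W_\mu[\mathcal S]\bowtie X_\mu)$. This proves the claim.

Finally, take cones $G_a$ for $L$ as in Lemma 2, and interpret each name $A$ by $G_{\nu(A)}$. By Condition 1, every natural concept $N$ denotes $G_{\nu(N)}$. So all CIs of $\mathcal T^\circ$ hold, and Lemma 1 yields a model of $\mathcal T$. As $c_0$ is not accepting, $\nu(\mathit{Init})\not\subseteq\nu(Z)$. Condition 3 then gives $G_{\nu(\mathit{Init})}\not\subseteq G_{\nu(Z)}$. Hence $\mathcal T\not\models\mathit{Init}\sqsubseteq Z$. ∎
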